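\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bomega}{{\bm\omega}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
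\newcommand{\be}{{\bm e}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\eps}{\varepsilon}

\title[Spherical Prony recovery from one snapshot]{Spherical Prony Recovery from One Snapshot:\\
Sharp Cutoffs and Wavenumber-Uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider $s$ distinct point targets in the unit ball of $\R^3$,
observed through one far-field pattern at one wavenumber $\kappa$.
A null combination of the rotation generators gives commuting
annihilators of the spherical Fourier atoms, and hence a Hankel matrix
for data on the sphere. For every cloud with nonzero amplitudes and
every $\kappa>0$, the kernel of this matrix determines the cloud from
the harmonics of degree at most $4s-1$. The same argument shows that
the guarded block of spherical ESPRIT has full rank for every cloud at
cutoff $2s$. Neither cutoff can be lowered when $\kappa$ is large.

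For noisy full-sphere data, suppose that $s$, an $L^2$ noise bound
$\sigma$, and a lower bound $\delta\le1/\kappa$ on the separation are
known. Suppose also that the amplitudes have modulus at least one, and
let $p\le s$ bound the number of targets within $C_0s^6/\kappa$ of any
target. If $\sigma\le(Cs)^{-10p}(\kappa\delta)^{2p-1}$, a
coarse-to-fine algorithm using $O(s^{15}\log(2+\kappa))$ Hankel
matrices has localization error at most
$(Cs)^{10p}\sigma\kappa^{-1}(\kappa\delta)^{2-2p}$. Both powers of
$\kappa\delta$ are optimal in the worst case. Finally, we prove a
coefficient inequality of Tur\'an--Nazarov type on every aperture of
positive measure, with constants independent of $\kappa$.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

A point cloud illuminated once, at one frequency, produces a single
function on the sphere of observation directions. Subspace methods need
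as many independent illuminations as there are targets, unless one
pattern can be unfolded into a Hankel matrix. On a line or a grid this
unfolding is classical. We construct it on the sphere, and determine
how many harmonics it needs and how it responds to noise.

Let $X=\{\bx_1,\ldots,\bx_s\}$ be a set of distinct targets in the unit
ball of $\R^3$. One \emph{snapshot} at wavenumber $\kappa>0$ is
\begin{equation}\label{eq:model}
 f=\sum_{j=1}^sc_j\varphi_{\bx_j},\qquad
 \varphi_\bx(\bomega)=e^{i\kappa\bomega\cdot\bx},\qquad
 \bomega\in\Sph^2,
\end{equation}
with unknown nonzero amplitudes $c_j\in\C$. The amplitudes are
unrelated to one another, so the model allows multiple scattering
between point targets. We write $\mu$ for the normalized surface
measure and $\|\cdot\|$ for the $L^2$ norm. The spherical harmonics of
degree at most $L$ span $\cH_L$, with orthogonal projection $\Pi_L$.
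Distances enter through
\[
 d(\bx,\by)=\kappa|\bx-\by|,\qquad d_{jk}=d(\bx_j,\bx_k).
\]
The letters $C$ and $c$ denote positive absolute constants.

Our starting point is the identity behind the whole-sphere ESPRIT
method of Fannjiang \cite{F}. With
$\bm\cL=-i\bomega\times\nabla_{\Sph^2}$, it reads
\begin{equation}\label{eq:generator}
 (\bm\cL-\kappa\,\bomega\times\bx)\varphi_\bx=0.
\end{equation}
In \cite{F} it is applied to a basis of the whole signal subspace.
To treat one snapshot by Prony's method, one would multiply an
annihilator of each atom to obtain an annihilator of $f$. The
Cartesian components of \eqref{eq:generator} do not allow this, since
the operators belonging to different targets do not commute.

The obstruction disappears after contraction with a complex tangent
vector $\bmm$ satisfying $\bmm\cdot\bmm=0$. Suitably normalized, $\bmm$
is itself annihilated by $\cD=\bmm\cdot\bm\cL$. The contracted
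operators therefore commute, and
\begin{equation}\label{eq:annihilation}
 \prod_{j=1}^s(\cD-i\kappa\,\bmm\cdot\bx_j)\,f=0.
\end{equation}
This equation is linear in the coefficients of the expanded product,
which range over a space of dimension $(s+1)^2$. Omitting one factor
isolates one target exactly, however close or distant the others are.
All our positive results rest on these two observations.
Table~\ref{tab:comparison} compares them with those of \cite{F}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.34\textwidth}p{0.38\textwidth}@{}}
\toprule
Feature & Generator ESPRIT in \cite{F} & Present paper\\
\midrule
Input & Signal subspace of dimension $s$ & One snapshot\\
Finite recovery & Generic clouds & Every cloud, from degree $4s-1$\\
Guarded block & Generic full rank for $K\ge s$ & Full rank for every cloud if $K\ge2s$\\
Error $O(\kappa^{-1})$ & Under pointwise dominance after demixing
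 & Under an explicit bound on the $L^2$ noise\\
Partial aperture & Injectivity on open sets
 & Lower bound on sets of positive measure\\
\bottomrule
\end{tabular}
\caption{Consequences of the generator identity before and after null
contraction.}
\label{tab:comparison}
\end{table}

\section{Related literature and contributions}

Fannjiang \cite{F} proves that the guarded generator system has full
rank for generic clouds, and exhibits an exceptional one. Uniform
conditioning, bounds on partial apertures, and the extraction of the
subspace from measurements are not treated there. Fannjiang and Nguyen
\cite{FN} obtain the optimal $\kappa^{-1}$ localization rate for
spherical MUSIC. They start from an $s$-dimensional subspace, assume
$\min d_{jk}\gtrsim s^{2/3}$, and search a grid of mesh
$O(\kappa^{-1})$.

The closest single-snapshot method is that of El Badia and Nara
\cite{EN}. From Cauchy data at one wavenumber they compute the moments
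of the source against $(x_1+ix_2)^ne^{i\kappa x_3}$ and solve a planar
Prony problem; see \cite{EE} for H\"older stability estimates. Up to
constants, these moments are the values of $\cD^nf$ at a single point.
Thus the pointwise form of \eqref{eq:annihilation} is implicit in their
work. As functionals of the far field, however, the moments involve
infinitely many harmonics and are unbounded on $L^2$. We use
\eqref{eq:annihilation} as a differential equation on the whole sphere,
where it can be integrated by parts. The operator $\cD$ is the
spin-raising operator of Newman and Penrose \cite{NP}, and the encoding
of points by the quadratics $\bmm\cdot\bx$ is Hitchin's correspondence
\cite{H}. The spherical Prony method of \cite{KMO} solves a different
problem, in which the unknown points lie on the sphere.

For Fourier data on an interval, the exponents $2p-1$ and $2p-2$ for a
cluster of $p$ sources are due to Batenkov, Goldman, and Yomdin
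\cite{BGY}; see also \cite{LZ}. Single-snapshot MUSIC and ESPRIT are
analyzed in \cite{LF,HL}, and multivariate bounds appear in \cite{DB}.
Those works use data on an interval, a grid, or a solid frequency
region. Our imaging function is a regularized estimator of the type
introduced by Capon \cite{C}, and our subdivision follows the idea of
Kushilevitz and Mansour \cite{KM}. The products of distances in our
bounds go back to Gautschi \cite{G}. For partial apertures we adapt
Nazarov's proof of Tur\'an's lemma \cite{N}, which removes one exponent
at a time and estimates a logarithmic derivative at each step.

\subsection{Contributions of this paper}

\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Exact recovery from one snapshot.}
For every cloud and every $\kappa>0$, the data $\Pi_{4s-1}f$ determine
the targets through one linear system and one univariate polynomial.
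For each $s$ and all large $\kappa$, some sources are not determined by
$\Pi_{4s-2}f$ (Theorem~\ref{thm:exact}).

\item \textbf{A cutoff without exceptional clouds.}
The guarded ESPRIT block has full rank for all clouds and all
wavenumbers if and only if $K\ge2s$ (Theorem~\ref{thm:block}).

\item \textbf{Stable localization.}
Given full-sphere data, $s$, a noise bound, and a lower bound on the
separation, a coarse-to-fine algorithm locates every target when the
noise is below an explicit threshold (Theorem~\ref{thm:stable}).
Sufficiently distant targets cost only powers of $s$. The dependence on
the wavenumber, the noise, and the separation is optimal in the worst
case (Corollary~\ref{cor:clusters}, Proposition~\ref{prop:lower}).

\item \textbf{Arbitrary apertures.}
On any aperture of positive measure, the scalar synthesis and the
generator design satisfy lower bounds that depend on $X$ and $\kappa$
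only through the numbers $d_{jk}$. In the scalar case the power of the
measure is optimal up to an arbitrarily small loss
(Theorem~\ref{thm:aperture}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:null} constructs the annihilators and the Hankel
matrix. Section~\ref{sec:exact} proves the finite identifiability
results. Sections~\ref{sec:imaging} and \ref{sec:algorithm} treat noisy
data, and Section~\ref{sec:aperture} treats partial apertures. The
appendices contain the extremal configurations and an estimate for
logarithmic derivatives.

\section{Null generators and the spherical Hankel matrix}
\label{sec:null}

A null tangent vector cannot be chosen continuously on $\Sph^2$, so we
lift to the unit sphere $\Sph^3\subset\C^2$. The Hopf map
\[
 \bomega(z)=\bigl(2\operatorname{Re}(\bar z_1z_2),\
 2\operatorname{Im}(\bar z_1z_2),\ |z_1|^2-|z_2|^2\bigr)
\]
carries normalized measure on $\Sph^3$ to $\mu$. We regard functions on
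$\Sph^2$ as functions of $z$. Integrals without a stated domain are
over $\Sph^3$. Put
\[
 \cD=z_1\partial_{\bar z_2}-z_2\partial_{\bar z_1},\qquad
 \bmm=\cD\bomega=\bigl(z_1^2-z_2^2,\ i(z_1^2+z_2^2),\ -2z_1z_2\bigr).
\]
The field $\cD$ is tangent to $\Sph^3$ and divergence free, so
$\int(\cD u)v=-\int u\,\cD v$. It commutes with the action of
$\mathrm{SU}(2)$, which covers the rotations of $\R^3$. We may
therefore rotate coordinates freely. At $z=(1,0)$ we have
$\bomega=\be_3$ and $\bmm=(1,i,0)$. Hence, at every point, for
$\bx\in\R^3$ and $\ba\in\C^3$,
\begin{equation}\label{eq:m}
 |\bmm\cdot\bx|=|\bomega\times\bx|,\qquad
 \bmm\times\bomega=i\bmm,\qquad
 (\overline\bmm\cdot\ba)\bmm
 =\ba-(\ba\cdot\bomega)\bomega+i\,\bomega\times\ba .
\end{equation}
In particular, $\cD=\bmm\cdot\nabla_{\Sph^2}=\bmm\cdot\bm\cL$ on
functions of $\bomega$.

Let $\cP_{a,b}$ consist of the restrictions to $\Sph^3$ of polynomials
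homogeneous of degree $a$ in $z$ and degree $b$ in $\bar z$. Let
$\cY_{a,b}$ be its harmonic subspace. We use the following standard
facts \cite{Fo}. The spaces $\cY_{a,b}$ have dimension $a+b+1$ and
decompose $L^2(\Sph^3)$ orthogonally. Moreover,
\[
 \cP_{a,b}=\bigoplus_{l=0}^{\min(a,b)}\cY_{a-l,b-l}
 \subset\cP_{a+1,b+1},\qquad \cP_{L,L}=\cH_L .
\]
The operator $\cD$ maps $\cY_{a,b}$ into $\cY_{a+1,b-1}$, and
\begin{equation}\label{eq:ladder}
 \|\cD u\|^2=(a+1)b\,\|u\|^2,\qquad
 \|u\|_\infty^2\le(a+b+1)\|u\|^2,\qquad u\in\cY_{a,b}.
\end{equation}

Set $\beta_\bx=i\kappa\,\bmm\cdot\bx\in\cP_{2,0}$. Multiplication by a
holomorphic polynomial $h$ commutes with $\cD$, and
\begin{equation}\label{eq:eigen}
 \cD(h\varphi_\bx)=\beta_\bx h\varphi_\bx .
\end{equation}
The operators $\cD\pm\beta_\bx$ all commute, and each maps $\cP_{a,b}$
into $\cP_{a+2,b}$. If $F=\sum_kh_k\varphi_{\bx_k}$ with holomorphic
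polynomials $h_k$, integration by parts gives the isolation formula
\begin{equation}\label{eq:isolate}
 \int F\,\Bigl[\prod_{k\ne j}(-\cD-\beta_{\bx_k})\Bigr]T
 =\int h_j\Bigl(\prod_{k\ne j}\beta_{\bx_j-\bx_k}\Bigr)
   \varphi_{\bx_j}T
\end{equation}
for every smooth $T$.

Define the space of filters
\[
 \cA_s=\Bigl\{P(z,\eta)=\sum_{l=0}^sh_l(z)\eta^l:\
 h_l\in\cP_{2(s-l),0}\Bigr\},\qquad \dim\cA_s=(s+1)^2 .
\]
Write $P(\cD)=\sum_lh_l\cD^l$ and
$P[\bx]=\sum_lh_l\beta_\bx^l\in\cP_{2s,0}$. Then
$P(\cD)\varphi_\bx=P[\bx]\varphi_\bx$.

For $g\in L^2(\Sph^2)$ and $L\ge2s$, the \emph{spherical Hankel matrix}
$H_L[g]$ sends $P\in\cA_s$ to the linear functional
\begin{equation}\label{eq:hankel}
 T\longmapsto\int g\,P(-\cD)T,\qquad T\in\cP_{L-2s,L}.
\end{equation}
We write $\|H_L[g]P\|$ for the norm of this functional with respect to
$\|T\|$. For smooth $g$ the integral equals $\int(P(\cD)g)T$.
Since $h_l\cD^lT\in\cP_{L-l,L-l}\subset\cH_L$, the entries of $H_L[g]$
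are fixed linear combinations of the coefficients of $\Pi_Lg$.
For $L=4s-1$ the matrix has $8s^2$ rows and $(s+1)^2$ columns.

\section{Finite identifiability and the sharp cutoffs}
\label{sec:exact}

We first bound the number of low harmonics that can vanish in a sum of
$n$ atoms with holomorphic weights.

\begin{proposition}\label{prop:vanishing}
Let $\bx_1,\ldots,\bx_n$ be distinct, and let
$F=\sum_jh_j\varphi_{\bx_j}$ with $h_j\in\cP_{N,0}$. If $\int FT=0$ for
all $T\in\cP_{2n-1,\,2n-1+N}$, then every $h_j$ is zero.
\end{proposition}

\begin{proof}
Fix $j$, and put $M=N+2n-2$ and
$h=h_j\prod_{k\ne j}\beta_{\bx_j-\bx_k}\in\cP_{M,0}$. The product of
operators in \eqref{eq:isolate} maps $\cP_{1,M+1}$ into
$\cP_{2n-1,M+1}$. Hence
\[
 \int h\varphi_{\bx_j}T=0\qquad\text{for all }T\in\cP_{1,M+1}.
\]
Rotate so that $\kappa\bx_j=r\be_3$ with $r\ge0$. Let $a+b=M$, and let
$\gamma$ be the coefficient of $z_1^az_2^b$ in $h$. Take
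$T=\bar z_1^a\bar z_2^b$ and then $T=\omega_3\bar z_1^a\bar z_2^b$.
Integration in $\arg z_1$ and $\arg z_2$ removes the other monomials of
$h$. Since $\omega_3$ is uniformly distributed on $[-1,1]$, we obtain
\[
 \gamma u(r)=\gamma u'(r)=0,\qquad
 u(r)=\int_{-1}^1(1+t)^a(1-t)^be^{irt}\,dt .
\]
Integrating the $t$-derivative of $(1+t)^{a+1}(1-t)^{b+1}e^{irt}$ gives
\[
 ru''+(M+2)u'+\bigl(r-i(a-b)\bigr)u=0 .
\]
This equation is regular for $r>0$, and $u(0)>0$. Thus $u$ and $u'$
have no common zero in $[0,\infty)$, and $\gamma=0$. It follows that
$h=0$. No factor $\beta_{\bx_j-\bx_k}$ is the zero polynomial, so
$h_j=0$.
\end{proof}

With $N=0$, the proposition says that any $n$ distinct atoms remain
linearly independent after projection onto $\cH_{2n-1}$.

\begin{theorem}\label{thm:exact}
Let $\kappa>0$, and let $f$ be a snapshot with $n\le s$ distinct
targets and nonzero amplitudes. For $L\ge4s-1$,
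\[
 \ker H_L[f]=P_X\cdot\cA_{s-n},\qquad
 P_X=\prod_{j=1}^n(\eta-\beta_{\bx_j}).
\]
Consequently $\Pi_{4s-1}f$ determines $n$, the targets, and the
amplitudes. Conversely, for every $s$ and all sufficiently large
$\kappa$, there are two snapshots with disjoint sets of $s$ targets
that have the same projection onto $\cH_{4s-2}$.
\end{theorem}

\begin{proof}
For $P\in\cA_s$ we have $P(\cD)f=\sum_jc_jP[\bx_j]\varphi_{\bx_j}$.
The test space $\cP_{L-2s,L}$ contains $\cP_{2n-1,2n-1+2s}$.
By Proposition~\ref{prop:vanishing} with $N=2s$, the filter $P$ lies in
the kernel exactly when $P[\bx_j]=0$ for every $j$. The $\beta_{\bx_j}$
are distinct elements of the integral domain $\C[z_1,z_2]$, so this is
equivalent to divisibility by $P_X$. By homogeneity the quotient lies
in $\cA_{s-n}$.

The kernel has dimension $(s-n+1)^2$, which determines $n$. Repeating
the construction with $s=n$ gives $P_X$, whose factors give the
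targets. The amplitudes then solve a linear system of full column rank
in $\cH_{2n-1}$.

For the converse, apply Lemma~\ref{lem:extremal} with $n=2s$ and $w=1$.
For $\kappa>\max_j|\lambda_j|$, the points $\bx_j=\lambda_j\be_3/\kappa$
lie in the unit ball, and
$\Pi_{4s-2}\sum_{j\le2s}c_j\varphi_{\bx_j}=0$. No $c_j$ vanishes,
because $2s-1$ atoms are independent in $\cH_{4s-3}$. Moving $s$ of the
terms to the other side gives the two snapshots.
\end{proof}

No pairing of coordinates is needed to factor $P_X$. At $z=(1,\zeta)$,
\[
 \beta_\bx=i\kappa\bigl[(x_1+ix_2)-2x_3\zeta-(x_1-ix_2)\zeta^2\bigr].
\]
If $\be_3$ is parallel to no difference of targets, the roots $\eta_j$
of $P_X$ at $\zeta=0$ are simple, and
\[
 x_{j,1}+ix_{j,2}=\frac{\eta_j}{i\kappa},\qquad
 x_{j,3}=\frac1{2i\kappa}\,
 \frac{\partial_\zeta P_X}{\partial_\eta P_X}\bigg|_{\zeta=0,\ \eta=\eta_j}.
\]
Only finitely many axes are excluded, and each is recognized by a
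multiple root.

We next return to the subspace method. Let $L\ge K+1$, and suppose that
the projected atoms $\Pi_L\varphi_{\bx_j}$ are independent. Up to an
invertible change of signal basis, the guarded block $\mathbb B_{K,L}$
of \cite{F} is the map
\begin{equation}\label{eq:block}
 (\bb_1,\ldots,\bb_s)\in(\C^3)^s\longmapsto
 \Pi_K(\bomega\times\bw),\qquad \bw=\sum_j\bb_j\varphi_{\bx_j},
\end{equation}
with $\Pi_K$ applied to each Cartesian component.

\begin{theorem}\label{thm:block}
If $K\ge2s$ and $L\ge K+1$, then $\mathbb B_{K,L}$ has rank $3s$ for
every cloud of $s$ distinct targets and every $\kappa>0$. For every $s$
and all sufficiently large $\kappa$, there is a cloud for which
\eqref{eq:block} has a nontrivial kernel whenever $K\le2s-1$.
\end{theorem}

\begin{proof}
The projected atoms are independent because $L\ge2s-1$. Suppose that
$\bu=\bomega\times\bw$ satisfies $\Pi_{2s}\bu=0$. By \eqref{eq:ladder}
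and a dimension count, $\overline\cD$ maps $\cY_{\ell,\ell}$ onto
$\cY_{\ell-1,\ell+1}$ for $\ell\ge1$. Thus each $T\in\cP_{2s-1,2s+1}$
equals $\overline\bmm\cdot\nabla Y$, where $Y$ is a harmonic polynomial
on $\R^3$ of degree at most $2s$. Since $\bu$ is tangential,
\eqref{eq:m} gives
\[
 i\int(\bmm\cdot\bw)\,T=\int(\bmm\cdot\bu)\,T
 =\int(\nabla Y+i\,\bomega\times\nabla Y)\cdot\bu=0 .
\]
The last equality holds because the field in parentheses has components
in $\cH_{2s}$. Proposition~\ref{prop:vanishing} with $N=2$ shows that
$\bmm\cdot\bb_j=0$ identically. The components of $\bmm$ are linearly
independent, so $\bb_j=0$.

For the converse, apply Lemma~\ref{lem:extremal} with $n=s$ and
$w=1-t^2$. Take $\bx_j=\lambda_j\be_3/\kappa$ and $\bb_j=c_j\be_3$, so
that $\bu=(\omega_2,-\omega_1,0)\sum_jc_je^{i\lambda_j\omega_3}$.
For $Y\in\cH_{2s-1}$, the azimuthal means of $\omega_1Y$ and
$\omega_2Y$ have the form $(1-\omega_3^2)q(\omega_3)$ with
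$\deg q\le2s-2$. Hence $\Pi_{2s-1}\bu=0$.
\end{proof}

For $s=1$ the second statement is the exceptional example of \cite{F}.

\section{A single-snapshot imaging function}
\label{sec:imaging}

Low harmonics about the origin carry little energy from a target that
is many wavelengths away. For noisy data we therefore center the Hankel
matrix at a trial point and use a larger test space. The key estimate
is a quantitative version of Proposition~\ref{prop:vanishing}, in which
a distant target contributes a factor close to one.

\begin{proposition}\label{prop:isolation}
There is an absolute integer $A\ge70$ with the following property. Let
$R\ge1$ be an integer and $L=As^3R$. Let
$F=\sum_{k=1}^sh_k\varphi_{\bx_k}$, where $h_k\in\cP_{2s,0}$ and the
points $\bx_k\in\R^3$ are distinct. If $\kappa|\bx_j|\le R$, then
\[
 \|h_j\|\le Cs^3\prod_{k\ne j}\Bigl(1+\frac{Cs^{9/2}}{d_{jk}}\Bigr)
 \sup_{T\in\cP_{L-2s,L},\ \|T\|=1}\Bigl|\int FT\Bigr| .
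\]
\end{proposition}

\begin{proof}
Normalize $\|h_j\|_\infty=1$. We construct a test function concentrated
near a direction from which $\bx_j$ is seen apart from the other
targets.

\emph{Choice of the pole.}
Rotate so that $|h_j(1,0)|=1$. By homogeneity,
$|h_j(1,\zeta)|\le(1+|\zeta|^2)^s\le e$ for $|\zeta|\le s^{-1/2}$.
Cauchy's estimate then shows that $|h_j|\ge1/2$ over a cap of radius
$cs^{-1/2}$ in $\Sph^2$. For any unit vector $\bv$, the mean of
$|\bomega\times\bv|^{-1}$ on this cap is at most $Cs^{1/2}$. Let
$\bv_k$ be the direction of $\bx_j-\bx_k$. Moving the pole to a
suitable point of the cap, we may assume that
\begin{equation}\label{eq:pole}
 |h_j(1,0)|\ge\frac12,\qquad
 \sum_{k\ne j}\frac1{\alpha_k}\le\sqrt n,\qquad
 \alpha_k=|\be_3\times\bv_k| ,
\end{equation}
where $n=C_1s^3$ and $C_1$ is a large absolute integer. Put
$B=\prod_{k\ne j}d_{jk}\alpha_k$. Since $|\bomega-\be_3|=2|z_2|$,
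\begin{equation}\label{eq:gauss}
 \begin{aligned}
 |\beta_{\bx_j-\bx_k}|
 &\le d_{jk}\alpha_k\Bigl(1+\frac{2|z_2|}{\alpha_k}\Bigr),\\
 |z_1|^n\prod_{k\ne j}\Bigl(1+\frac{2|z_2|}{\alpha_k}\Bigr)
 &\le e^{-n|z_2|^2/2+2\sqrt n|z_2|}\le e^2 .
 \end{aligned}
\end{equation}

\emph{The test function.}
Let $M=n+4s-2$ and $T_0=z_1^n\bar z_1^M$. Direct differentiation gives
$|\cD^lT_0|\le M^l|z_1|^n$. Let $E(t)$ be the Taylor polynomial of
$e^{-it}$ of degree $n'=n+30R$. For complex $t$ with $|t|\le2R$,
\[
 |E(t)e^{it}-1|\le e^{4R}(2eR/n')^{n'}\le e^{-n}.
\]
Evaluate $E$ at $t=\kappa\bomega\cdot\bx_j$, and put
$W=E\varphi_{\bx_j}$. On functions of this variable,
$\cD^l=(\kappa\bmm\cdot\bx_j)^l\partial_t^l$. Cauchy's estimate on
discs of radius $R$ gives $|\cD^l(W-1)|\le l!\,e^{-n}$. By the Leibniz
rule,
\[
 |\cD^l(T_0W)|\le2(2M)^l|z_1|^n,\qquad 0\le l\le s.
\]
Now define
\[
 T=\Bigl[\prod_{k\ne j}(-\cD-\beta_{\bx_k})\Bigr](T_0E)
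  =\overline{\varphi_{\bx_j}}
   \Bigl[\prod_{k\ne j}(-\cD+\beta_{\bx_j-\bx_k})\Bigr](T_0W).
\]
The first expression shows that $T\in\cP_{M+n'-2s,\,M+n'}$. This space
lies in $\cP_{L-2s,L}$ if $A$ is large enough. The second expression,
with \eqref{eq:pole} and \eqref{eq:gauss}, gives
\begin{equation}\label{eq:Tbound}
 \|T\|_\infty\le2e^2B\prod_{k\ne j}
 \Bigl(1+\frac{2M\sqrt n}{d_{jk}}\Bigr).
\end{equation}

\emph{The pairing.}
By \eqref{eq:isolate}, $\int FT=\int hT_0W$, where
$h=h_j\prod_{k\ne j}\beta_{\bx_j-\bx_k}\in\cP_{4s-2,0}$. Only the
monomial $z_1^{4s-2}$ of $h$ contributes to $\int hT_0$. Therefore
\[
 \Bigl|\int hT_0\Bigr|=\frac{|h(1,0)|}{M+1}\ge\frac B{2(M+1)} .
\]
By \eqref{eq:gauss}, $|hT_0(W-1)|\le e^{2-n}B$. For large $C_1$ we
conclude that $|\int FT|\ge B/(4M+4)$. Comparison with
\eqref{eq:Tbound} proves the claim, since $M\le Cs^3$.
\end{proof}

Suppose now that we observe $g\in L^2(\Sph^2)$ with
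$\|g-f\|\le\sigma$, where $\sigma>0$. For a center $\by\in\R^3$ and an
integer $R\ge1$, set $L=As^3R$. Define positive definite Hermitian
forms on $\cA_s$ by
\begin{equation}\label{eq:form}
 \|P\|_L^2=\sum_{l=0}^sL^{2l}\|h_l\|^2,\qquad
 Q_{\by,R}(P)=\|P\|_L^2
 +\sigma^{-2}\bigl\|H_L[\overline{\varphi_\by}\,g]P\bigr\|^2 .
\end{equation}
Let $(P_\nu)$ be a basis of $\cA_s$ that is orthonormal for
$Q_{\by,R}$. The \emph{imaging function} is
\[
 J_{\by,R}(\bx)=\Bigl(\sum_\nu\|P_\nu[\bx-\by]\|^2\Bigr)^{1/2}.
\]
Its square is a real polynomial in $\bx$ of degree at most $2s$.
To measure the crowding at each target, fix a sufficiently large
absolute constant $C_0$ and put
\begin{equation}\label{eq:V}
 \Lambda=C_0s^5,\qquad
 V_j=\prod_{k\ne j}\frac{d_{jk}}{\Lambda+d_{jk}} .
\end{equation}

\begin{proposition}\label{prop:landscape}
If $d(\bx,\by)\le R$, then
\begin{align}
 J_{\by,R}(\bx)&\ge\frac1{3s}\prod_{k=1}^s
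   \frac{d(\bx,\bx_k)}{d(\bx,\bx_k)+3\sqrt s\,L},\label{eq:Jlower}\\
 |J_{\by,R}(\bx)-J_{\by,R}(\by)|&\le\frac1{20s}.\label{eq:Jlip}
\end{align}
If a target satisfies $d(\bx_j,\by)\le R$, then
\begin{equation}\label{eq:Jupper}
 J_{\by,R}(\bx_j)\le\frac{\Lambda\sigma}{|c_j|V_j}.
\end{equation}
\end{proposition}

\begin{proof}
Multiplication by $\overline{\varphi_\by}$ translates the cloud and
preserves the noise bound. We may thus take $\by=0$ and omit the
subscripts. The number $J(\bx)$ is the Hilbert--Schmidt norm of the map
$P\mapsto P[\bx]$ from $(\cA_s,Q)$ to $\cP_{2s,0}$. For any map between
these spaces, that norm lies between the operator norm and
$\sqrt{2s+1}$ times the operator norm.

By \eqref{eq:ladder}, $\|\cD^lT\|\le L^l\|T\|$ for
$T\in\cP_{L-2s,L}$ and $l\le s$. Also
$\sum_lL^l\|h_l\|_\infty\le(s+1)\|P\|_L$ by \eqref{eq:ladder} and the
Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:noise}
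 \|H_L[g-f]P\|\le(s+1)\sigma\|P\|_L .
\end{equation}
It follows that $\|H_L[f]P\|\le3s\sigma Q(P)^{1/2}$. Apply
Proposition~\ref{prop:isolation} to $F=P(\cD)f$, whose weights are
$c_kP[\bx_k]$. This gives
$|c_j|\,\|P[\bx_j]\|\le Cs^4\sigma V_j^{-1}Q(P)^{1/2}$, and
\eqref{eq:Jupper} follows.

Next,
\[
 \|P[\bx]-P[0]\|\le\sum_{l\ge1}R^l\|h_l\|\le\frac{2R}L\|P\|_L .
\]
Since $2\sqrt{2s+1}/(As^3)\le1/(20s)$, this proves \eqref{eq:Jlip}.

For \eqref{eq:Jlower} we use the inequality
\begin{equation}\label{eq:schur}
 \kappa|\bu|\,\|h\|\le\sqrt{2s}\,\|\beta_\bu h\|,\qquad
 \bu\in\R^3,\quad h\in\cP_{N,0},\quad N\le2s-2 .
\end{equation}
To check it, take $\kappa\bu=\be_3$. The monomials $z_1^az_2^b$ with
$a+b=N$ are orthogonal, with squared norms $a!\,b!/(N+1)!$.
Multiplication by $2z_1z_2$ keeps them orthogonal and multiplies their
squared norms by
\[
 \frac{4(a+1)(b+1)}{(N+2)(N+3)}\ge\frac2{N+3}\ge\frac1{2s}.
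\]
We may assume that $\bx\notin X$. The true filter satisfies
$H_L[f]P_X=0$, so \eqref{eq:noise} gives
$Q(P_X)^{1/2}\le3s\|P_X\|_L$. Moreover,
$P_X[\bx]=\prod_k\beta_{\bx-\bx_k}$ and
$|\beta_{\bx_k}|\le L+|\beta_{\bx-\bx_k}|$. Therefore
\[
 \|P_X\|_L\le\Bigl\|\prod_k\bigl(2L+|\beta_{\bx-\bx_k}|\bigr)\Bigr\|
 \le\prod_k\Bigl(1+\frac{2\sqrt{2s}\,L}{d(\bx,\bx_k)}\Bigr)\|P_X[\bx]\| .
\]
In the last step we expand the product and restore the missing factors
of each term by \eqref{eq:schur}. Since
$J(\bx)\ge\|P_X[\bx]\|/Q(P_X)^{1/2}$, this proves \eqref{eq:Jlower}.
\end{proof}

\section{Algorithm and optimal localization}
\label{sec:algorithm}

\subsection{Coarse-to-fine algorithm}

The input consists of $g$, $\kappa$, $s$, the noise bound $\sigma$, and
a number $\delta>0$ with $|\bx_j-\bx_k|\ge\delta$ for $j\ne k$.

\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item Let $R$ be the least power of two with $R\ge\max\{1,2\kappa\}$.
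Start from the closed cube of side $R/\kappa$ centered at the origin.

\item For each current cube, with center $\by$, compute
$J_{\by,R}(\by)$. Discard the cube if this value exceeds $1/(10s)$.
If $R>1$, divide each remaining cube into eight closed cubes, halve
$R$, and repeat this step.

\item Minimize $J_{\by,1}(\bx)$ over the remaining cubes and the
undeleted points $\bx$ in them. Record a minimizer, and delete the open
ball of radius $\delta/2$ about it. Perform this step $s$ times.
\end{enumerate}

\begin{theorem}\label{thm:stable}
Let $\kappa>0$, let $f$ be any snapshot \eqref{eq:model} with
separation at least $\delta$, and let $\|g-f\|\le\sigma$. With
$\Lambda$ and $V_j$ as in \eqref{eq:V}, put $c_*=\min_j|c_j|$ and
$V_*=\min_jV_j$. Suppose that
\begin{equation}\label{eq:threshold}
 0<\sigma\le\frac{c_*V_*^2\min\{1,\kappa\delta\}}{5\Lambda^2}.
\end{equation}
Then the recorded points can be labeled so that
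\begin{equation}\label{eq:error}
 |\widehat\bx_j-\bx_j|\le\frac{\Lambda^2\sigma}{\kappa|c_j|V_j^2},
 \qquad j=1,\ldots,s.
\end{equation}
The algorithm uses at most $Cs^{15}\log(2+\kappa)$ of the forms
\eqref{eq:form}, each of order $(s+1)^2$. At most $Cs^{15}$ cubes reach
Step~3.
\end{theorem}

\begin{proof}
Put $\tau=\Lambda\sigma/(c_*V_*)$. By \eqref{eq:threshold},
$\tau\le1/(5\Lambda)\le1/(20s)$. If a cube contains a target,
\eqref{eq:Jupper} and \eqref{eq:Jlip} give
$J_{\by,R}(\by)\le1/(10s)$, so the cube is kept. If
$d(\by,\bx_k)\ge3s^{3/2}L$ for every $k$, then \eqref{eq:Jlower} gives
$J_{\by,R}(\by)\ge1/(3es)>1/(10s)$, so the cube is discarded. Each
retained center is therefore within $3As^{9/2}$ side lengths of a
target. This proves both counts.

Now let $R=1$. Let $\bx$ lie in a remaining cube with center $\by$, and
let $\bx_j$ be a target nearest to $\bx$. Then
$d(\bx,\bx_k)\ge d_{jk}/2$ for $k\ne j$. For $C_0\ge12A$,
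\eqref{eq:Jlower} yields
\begin{equation}\label{eq:cone}
 J_{\by,1}(\bx)\ge\Lambda^{-1}V_j\min\{1,d(\bx,\bx_j)\}.
\end{equation}
By \eqref{eq:threshold}, the inequality $J_{\by,1}(\bx)\le\tau$ thus
forces $d(\bx,\bx_j)\le\min\{1,\kappa\delta\}/5$.

Suppose that fewer than $s$ points have been recorded, each within
$\delta/5$ of a different target. The deleted balls contain the closed
$\delta/5$-neighborhoods of these targets, and contain no other target.
Hence the next minimum is at most $\tau$, and the next minimizer
$\widehat\bx$ lies within $\delta/5$ of a new target $\bx_j$. That
target has not been deleted, so \eqref{eq:Jupper} bounds the minimum by
$\Lambda\sigma/(|c_j|V_j)$. Applying \eqref{eq:cone} at $\widehat\bx$
gives \eqref{eq:error}. Induction completes the proof.
\end{proof}

The count in the theorem refers to the number of forms. Assembling one
form requires a harmonic analysis of $\overline{\varphi_\by}\,g$, whose
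cost depends on how the data are represented.

\subsection{Clusters and the lower bound}

\begin{corollary}\label{cor:clusters}
Suppose that $\kappa\delta\le1$ and that every $|c_j|\ge1$. Suppose
that at most $p$ targets lie within $C_0s^6/\kappa$ of any given
target, that target included. If
$0<\sigma\le(Cs)^{-10p}(\kappa\delta)^{2p-1}$, then
\[
 \max_j|\widehat\bx_j-\bx_j|
 \le(Cs)^{10p}\,\frac{\sigma}{\kappa(\kappa\delta)^{2p-2}} .
\]
The choice $p=s$ is admissible for every cloud.
\end{corollary}

\begin{proof}
The factors of $V_j$ with $d_{jk}>s\Lambda$ have product at least
$(1+1/s)^{-s}\ge1/e$. There are at most $p-1$ other factors, and each
is at least $\kappa\delta/(2\Lambda)$. Apply Theorem~\ref{thm:stable}.
\end{proof}

On collinear clouds the spherical problem reduces to Fourier data on an
interval. The following is therefore a form of the known lower bound
\cite{BGY}; we include the short proof.

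\begin{proposition}\label{prop:lower}
Let $p\ge1$, $0<\delta\le1/p$, and $\kappa,\sigma>0$. For any estimator
there are a snapshot with $p$ targets, separation at least $\delta$,
and all $|c_j|\ge1$, and data within $\sigma$ of it, for which every
labeling has maximal error at least
\[
 \frac12\min\Bigl\{\frac\delta2,\
 \frac{\sigma}{\kappa(e\kappa\delta)^{2p-2}}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $t$ be the minimum in the statement. Consider the $2p$ numbers
$k\delta$ and $k\delta+t$, where $0\le k<p$. Give each such number $u$
the weight
\[
 w_u=t(p\delta)^{2p-2}\prod_{u'\ne u}(u-u')^{-1},
 \qquad\text{so that }|w_u|\ge1 .
\]
The sum $\sum_uw_ue^{i\kappa u\omega_3}$ is a multiple of a divided
difference of order $2p-1$. Its modulus is at most
\[
 \frac{t(p\delta)^{2p-2}\kappa^{2p-1}}{(2p-1)!}
 \le\kappa t(e\kappa\delta)^{2p-2}\le\sigma .
\]
Thus the clouds $\{k\delta\be_3\}$ and $\{(k\delta+t)\be_3\}$ carry
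admissible snapshots that differ by at most $\sigma$. Every matching
between them has maximal distance at least $t$. On common data, an
estimator errs by at least $t/2$ for one of them.
\end{proof}

For fixed $s$, a single sphere of Fourier data therefore has the same
worst-case resolution exponents as an interval of frequencies has in
one dimension.

\section{Arbitrary apertures}
\label{sec:aperture}

Let $\Gamma\subset\Sph^2$ be measurable, with $\gamma=\mu(\Gamma)>0$.
No smooth test function need be supported in $\Gamma$, so we apply the
annihilators pointwise. Define the geometric mean
\[
 \cM_\Gamma(u)=\exp\Bigl(\frac1\gamma\int_\Gamma\log|u|\,d\mu\Bigr).
\]
It is at most the root mean square of $u$ on $\Gamma$.

\begin{theorem}\label{thm:aperture}
For every $\eps>0$ there is a constant $C_\eps$, depending only on
$\eps$, with the following property. For all $\kappa>0$, all distinct
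$\bx_1,\ldots,\bx_s\in\R^3$, all $c_k\in\C$ and $\bb_k\in\C^3$, and
each $j$,
\begin{align}
 |c_j|\prod_{k\ne j}\frac{d_{jk}}{s+d_{jk}}
 &\le\Bigl(\frac{C_\eps}{\gamma^{1+\eps}}\Bigr)^{s-1}
 \cM_\Gamma\Bigl(\sum_kc_k\varphi_{\bx_k}\Bigr),\label{eq:TN}\\
 |\bb_j|\prod_{k\ne j}\frac{d_{jk}}{s+d_{jk}}
 &\le\frac5\gamma\Bigl(\frac{C_\eps}{\gamma^{1+\eps}}\Bigr)^{s-1}
 \cM_\Gamma\Bigl(\bomega\times\sum_k\bb_k\varphi_{\bx_k}\Bigr).
 \label{eq:TNvector}
\end{align}
\end{theorem}

\begin{proof}
Let $F_0=\sum_kh_k\varphi_{\bx_k}$, with $h_k=c_k$ in the first case
and $h_k=\bmm\cdot\bb_k$ in the second. Translate and relabel so that
$j=s$ and $\bx_s=0$, and so that $d_k=\kappa|\bx_k|$ is nonincreasing.
We may assume that $h_s\ne0$. For $1\le k<s$, put
\[
 F_k=(\cD-\beta_{\bx_k})F_{k-1},\qquad
 U_k=\frac{|F_k|}{(s+d_k)\,|F_{k-1}|\,|\bomega\times\bv_k|},\qquad
 \bv_k=\frac{\bx_k}{|\bx_k|}.
\]
These moduli depend only on $\bomega$. By \eqref{eq:eigen},
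$F_{s-1}=h_s\prod_{k<s}(-\beta_{\bx_k})$. Thus no $F_k$ vanishes
identically, and almost everywhere
\begin{equation}\label{eq:telescope}
 |h_s|\prod_{k<s}\frac{d_k}{s+d_k}=|F_0|\prod_{k<s}U_k .
\end{equation}
The function $F_{k-1}$ involves only points with $\kappa|\bx|\le d_k$,
and its holomorphic weights have a common degree at most $2s$. Also
$|F_k|\le|\cD F_{k-1}|+d_k|\bomega\times\bv_k|\,|F_{k-1}|$.
Lemma~\ref{lem:logder}, with $q=1/(1+\eps)$, gives $\int U_k^q\le C_q$.
Jensen's inequality then gives $\cM_\Gamma(U_k)\le(C_q/\gamma)^{1/q}$.
Taking geometric means in \eqref{eq:telescope} proves \eqref{eq:TN}.

In the second case, $h_s$ is a constant times the product of two linear
forms of unit norm. The squared modulus of such a form is uniformly
distributed on $[0,1]$, so its geometric mean over $\Gamma$ is at least
$\gamma/e$. Hence
\[
 \cM_\Gamma(h_s)\ge\frac\gamma e\|h_s\|_\infty
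 \ge\frac\gamma e\|h_s\|=\frac\gamma e\sqrt{\frac23}\,|\bb_s| .
\]
By \eqref{eq:m}, $|\bmm\cdot\bw|\le\sqrt2\,|\bomega\times\bw|$ for
$\bw\in\C^3$. Since $e\sqrt3<5$, this proves \eqref{eq:TNvector}.
\end{proof}

Inequality \eqref{eq:TNvector} bounds the least singular value of the
generator design on any aperture, including the forward hemisphere
discussed in \cite{F}. To test \eqref{eq:TN}, take
$f=(1-e^{i\kappa\delta\omega_3})^{s-1}$ with $\kappa\delta\le1$, and
$\Gamma=\{|\omega_3|\le\gamma\}$. Then
$|f|\le(\kappa\delta\gamma)^{s-1}$ on $\Gamma$. For the target at the
origin, the left side of \eqref{eq:TN} is at least
$(\kappa\delta/2e)^{s-1}$. The inequality is therefore sharp up to a
factor $(C_\eps'\gamma^{-\eps})^{s-1}$.

\begin{corollary}\label{cor:aperture}
Let $s\ge2$, and put
\[
 D(\bx,\by)=\frac{d(\bx,\by)}{2s+d(\bx,\by)},\qquad
 \Delta=\min_{j\ne k}D(\bx_j,\bx_k),\qquad
 \Theta=(C/\gamma^2)^{2s}.
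\]
Let $f'$ be a second snapshot with $s$ targets $\bx_k'$, and suppose
that $\cM_\Gamma(f-f')\le\sigma$. If
$\Theta\sigma<\Delta^{2s-1}\min_j|c_j|$, then after relabeling
\[
 D(\bx_j,\bx_j')\le\frac{\Theta\sigma}{|c_j|\Delta^{2s-2}},
 \qquad j=1,\ldots,s.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:TN} with $\eps=1$ to $f-f'$, which has at most $2s$
distinct points. Since $D\le1$, a suitable choice of $C$ gives
\[
 |c_j|\Delta^{s-1}\prod_{k=1}^sD(\bx_j,\bx_k')\le2^{-s}\Theta\sigma .
\]
This also holds trivially if $\bx_j$ is a target of $f'$. The product
is less than $(\Delta/2)^s$, so one of its factors is less than
$\Delta/2$. Because $D$ is a metric, this defines a bijection between
the clouds, and the other factors are at least $\Delta/2$. The bound
follows.
\end{proof}

\section{Conclusion and prospects}

After null contraction, the generator identity supplies the commuting
annihilators that translations supply on a line. The resulting Hankel
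matrix recovers every cloud from one snapshot, using the least harmonic
degree that is valid at all wavenumbers. Its centered versions attain
the optimal worst-case resolution exponents, with constants independent
of the wavenumber.

Several questions remain. The powers of $s$ in Theorem~\ref{thm:stable}
are large and have not been optimized, and we have not tested the
algorithm numerically. Optimality is proved over a class containing
collinear clusters; other cluster shapes may admit smaller errors.
The algorithm uses the whole sphere. On a partial aperture,
Corollary~\ref{cor:aperture} shows that any sufficiently accurate fit
is stable, but it gives no efficient way to find one.

\appendix

\section{Configurations attaining the cutoffs}

\begin{lemma}\label{lem:extremal}
Let $n\ge1$, and let $w(t)=1$ or $w(t)=1-t^2$. There are distinct real
$\lambda_1,\ldots,\lambda_n$ and real $c_1,\ldots,c_n$, not all zero,
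such that
\[
 \int_{-1}^1t^kw(t)\sum_{j=1}^nc_je^{i\lambda_jt}\,dt=0,
 \qquad 0\le k\le2n-2 .
\]
\end{lemma}

\begin{proof}
Put $\phi(\lambda)=\int_{-1}^1w(t)e^{i\lambda t}\,dt$. For real
$\lambda\ne0$, integration by parts and differentiation give
$\phi^{(k)}(\lambda)=\operatorname{Re}(e^{i\lambda}r_k(\lambda))$,
where $r_k$ is a polynomial in $1/\lambda$. Consider the system
\[
 \sum_{j=1}^n\operatorname{Re}\bigl(a_jr_k(\lambda_j)\bigr)=0,
 \qquad 0\le k\le2n-2 .
\]
It consists of $2n-1$ linear equations over the field
$\R(\lambda_1,\ldots,\lambda_n)$ in the $2n$ unknowns
$\operatorname{Re}a_j$ and $\operatorname{Im}a_j$. It therefore has a
nonzero solution in complex polynomials $a_j(\bm\lambda)$.

Choose $\bm\lambda^0\in\R^n$ with distinct nonzero entries, such that
the leading homogeneous part of each nonzero $a_j$ does not vanish at
$\bm\lambda^0$. Let $\tau$ be large, and let
$I_j=\tau\lambda_j^0+[-2\pi,2\pi]$. These intervals are disjoint and
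avoid zero. On $\prod_jI_j$, each nonzero $a_j$ has no zeros, and has a
continuous argument within $1$ of a constant. Adding a multiple of
$\pi$, we obtain a continuous function $\theta_j$ with values in $I_j$
such that $a_je^{-i\theta_j}$ is real. If $a_j$ is the zero polynomial,
set $\theta_j=\tau\lambda_j^0$.

Brouwer's theorem gives a point with $\theta_j(\bm\lambda)=\lambda_j$
for all $j$. At that point the numbers $c_j=a_je^{-i\lambda_j}$ are
real and not all zero. They satisfy $\sum_jc_j\phi^{(k)}(\lambda_j)=0$
for $k\le2n-2$, as required.
\end{proof}

\section{The logarithmic derivative}

\begin{lemma}\label{lem:logder}
Let $F=\sum_kh_k\varphi_{\bx_k}$ be a nonzero sum of at most $s$ terms,
with $h_k\in\cP_{N,0}$, $N\le2s$, and $\kappa|\bx_k|\le r$. For
$0<q<1$ and every unit vector $\bv$,
\[
 \int\Bigl(\frac{|\cD F|}{|F|\,|\bomega\times\bv|}\Bigr)^q
 \le C_q(s+r)^q .
\]
\end{lemma}

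\begin{proof}
Put $K=s+r$, and normalize $\|F\|_\infty=1$. The weights $h_k$ may be
arbitrarily large, so we first need a growth bound that does not
involve them.

\emph{Decay of the harmonics.}
Let $\phi(t)=\sum_{k\le s}a_ke^{\lambda_kt}$, with complex $\lambda_k$
and $|\lambda_k|\le r$. Newton interpolation gives
\[
 \phi(t)=\sum_{k=0}^{s-1}E_k(t)
 \Bigl[\prod_{l\le k}(\partial_t-\lambda_l)\phi\Bigr](0),
\]
where $E_k(t)$ is the divided difference of
$\lambda\mapsto e^{\lambda t}$ at $\lambda_1,\ldots,\lambda_{k+1}$.
The Hermite--Genocchi formula gives $|E_k(t)|\le|t|^ke^{r|t|}/k!$.
Let $m$ be the root mean square of $\phi$ on $|t|=1$. Cauchy's estimate
bounds the bracket by
$\sum_l\binom klr^{k-l}l!\,m\le k!\,e^rm$. Thus
\begin{equation}\label{eq:growth}
 |\phi(8)|\le s8^{s-1}e^{9r}m .
\end{equation}
For each $z$, apply this to
\[
 \phi_z(t)=\sum_kh_k\varphi_{\bx_k}e^{t\beta_{\bx_k}}
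 =\sum_{l\ge0}\frac{t^l}{l!}\cD^lF(z).
\]
Since $F(e^{i\alpha}z)=e^{iN\alpha}F(z)$, we can expand
$F=\sum_{b\ge0}F_b$ with $F_b\in\cY_{b+N,b}$. The functions $\cD^lF_b$
are mutually orthogonal. For $|t|=\rho$, \eqref{eq:ladder} gives
\[
 \cN(\rho)^2:=\int|\phi_z(t)|^2
 =\sum_b\|F_b\|^2\sum_{l=0}^b\binom bl\binom{b+N+l}l\rho^{2l}.
\]
In particular, $\cN(8)^2\ge\sum_b64^b\|F_b\|^2$. By the
Cauchy--Schwarz inequality,
\[
 \cN(1)^2\le2^N\sum_b8^b\|F_b\|^2\le2^N\|F\|\,\cN(8).
\]
On the other hand, \eqref{eq:growth} gives $\cN(8)\le e^{CK}\cN(1)$.
Combining these estimates yields $\|F_b\|\le e^{CK}8^{-b}$.

\emph{Analytic continuation.}
Put
$G(\theta,\xi)=F(\cos\frac\theta2,e^{i\xi}\sin\frac\theta2)$.
The term $F_b$ becomes a trigonometric polynomial of exponential type
at most $b+N$ in each variable. By \eqref{eq:ladder}, it is bounded on
$\R^2$ by $\sqrt{2b+N+1}\,\|F_b\|$. Since $e^2<8$, the function $G$ is
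holomorphic and bounded by $e^{CK}$ on
$|\operatorname{Im}\theta|,|\operatorname{Im}\xi|<1$. It is
$4\pi$-periodic in each variable. Its maximum modulus on $\R^2$ is one,
attained at some $(\theta_*,\xi_*)$.

\emph{One-variable estimates.}
Let $\psi$ be holomorphic and $4\pi$-periodic in
$|\operatorname{Im}t|<1$. Suppose that $\max_\R|\psi|=1$ and
$|\psi|\le e^B$, where $B\ge1$. The Jensen and Borel--Carath\'eodory
inequalities give, on a period, the standard factorization
\[
 \psi(t)=e^{u(t)}\prod_{\nu=1}^n(t-a_\nu),\qquad
 n\le CB,\qquad |\operatorname{Re}u|+|u'|\le CB .
\]
We also use the classical weak-type inequality
\[
 \Bigl|\Bigl\{t\in\R:
 \Bigl|\sum_{\nu=1}^n\frac1{t-a_\nu}\Bigr|>y\Bigr\}\Bigr|\le\frac{Cn}y,
 \qquad a_\nu\in\C,\quad y>0;
\]
see \cite[Chapter~1]{N}. For an interval $I$ of length $\rho\le1$,
these two facts give
\begin{equation}\label{eq:onevariable}
 \int_I\Bigl|\frac{\psi'}\psi\Bigr|^qdt\le C_qB^q\rho^{1-q},\qquad
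 \int_I\log\frac1{|\psi|}\,dt\le CB\rho\log\frac e\rho .
\end{equation}

\emph{Summation over caps.}
Apply the first estimate in \eqref{eq:onevariable} to $G(\cdot,\xi)$,
after normalization, with $B=CK+\log(1/|G(\theta_*,\xi)|)$. Integrate
in $\xi$, using concavity and the second estimate for
$G(\theta_*,\cdot)$. The same argument applies with the variables
interchanged. For every square $S$ of side $\rho\le1$, we obtain
\[
 \int_S\Bigl|\frac{\nabla G}G\Bigr|^qd\theta\,d\xi
 \le C_qK^q\rho^{2-q}\log\frac e\rho .
\]
Over the band $|\omega_3|\le4/5$, the angles $\theta$, $\xi$, and the
fiber angle are regular coordinates on $\Sph^3$. There
$|\cD F|\le C(|\nabla G|+N|G|)$. Two such bands with perpendicular axes
cover $\Sph^2$, and the hypotheses are invariant under rotation. Hence
the integral of $|\cD F/F|^q$ over any cap of radius $\rho\le1$ is at
most $C_qK^q\rho^{2-q}\log(e/\rho)$.

The set on which $2^{-l-1}<|\bomega\times\bv|\le2^{-l}$ is covered by a
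bounded number of caps of radius $2^{-l}$. The integral in the lemma is
therefore at most
\[
 C_qK^q\sum_{l\ge0}(l+1)2^{-l(2-2q)},
\]
and the series converges because $q<1$.
\end{proof}

\end{document}
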